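\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mbC}{\mathbb{C}}
\newcommand{\mbF}{\mathbb{F}}
\newcommand{\rowind}[1]{[\![#1]\!]}
\newcommand{\ovd}{\prec_1}
\DeclareMathOperator{\LTA}{LTA}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\wt}{wt}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Transitivity Theorem\\
for Cosets in Decreasing Monomial Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem that Yao, Fazeli, and
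Vardy use to speed up their algorithm for the weight distribution of polar
codes. Consider a binary decreasing monomial code whose first generating
monomial is $f$. Setting the coefficient of $f$ to one, and prescribing the
coefficients of certain one-variable descendants of $f$, defines a family of
cosets. The theorem says that a subgroup of the lower triangular affine group
permutes these cosets transitively. Its original proof expands the action of
a general group element and compares coefficients case by case. We consider
only the generators that shift a single variable, and show by counting
missing variables that each of them acts on the cosets as a translation. The
proof works directly from the definitions. It applies to every generating
monomial $f$ that divides no other generating monomial, and to every set of
one-variable descendants of $f$.
\end{abstract}

\section{Introduction}
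\IEEEPARstart{T}{he} standard bounds on the error probability of a linear
code under maximum-likelihood decoding require the number of codewords of
each weight. For the polar codes of Ar{\i}kan~\cite{arikan}, these numbers
can be computed exactly by an algorithm of Yao, Fazeli, and Vardy~\cite{yfv}.
The algorithm splits the code into \emph{polar cosets} and processes each of
them in time $O(n^2)$, where $n$ is the code length. There can be
exponentially many such cosets, so it is important to recognize those that
differ only by a permutation of coordinates. This is the role of the main
theorem of that paper \cite[Sec.~VI-D, Theorem~5]{yfv}, which we call the
\emph{transitivity theorem}. For the $(128,64)$ polar code studied there, it
lowers the number of cosets to be processed from $2^{34}$ to about
$2^{25.23}$.

\subsection{Related Prior Work}
Bardet, Dragoi, Otmani, and Tillich~\cite{bdot} introduced decreasing
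monomial codes, and proved that polar codes designed for symmetric channels
belong to this class. To count minimum-weight codewords, they attached to
each monomial $f$ a subgroup $\LTA(m,2)_f$ of the lower triangular affine
group. Later uses of this subgroup are surveyed by Rowshan and
Dr\u{a}goi~\cite{tutorial}.

In \cite[Sec.~VI-E]{yfv}, the transitivity theorem is derived from three
lemmas about a general element of $\LTA(m,2)_f$. The first extracts
coefficients from the image of $f$, which is a product of affine forms. The
second shows that certain coefficients vanish in the images of other
monomials, by ruling out five ways in which they could arise. The third
combines this with a triangular expansion of the action to obtain an
invariant subcode. An orbit calculation then completes the argument. Liu, Ma,
and Yan~\cite{lmy} quote the theorem and develop a version for certain pairs
of monomials, again by comparing coefficients case by case. We are not aware
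of an earlier proof of the transitivity theorem that is simpler than the one
in~\cite{yfv}.

The tools we use have precedents. Bioglio, Land, and Pillet~\cite{blp} study
automorphisms of polar codes by factoring affine maps into elementary ones.
Rowshan, Dau, and Viterbo~\cite{rdv} build minimum-weight codewords from a
leading row, \emph{core} rows, and \emph{balancing} rows. In terms of
monomials, a core row lacks one variable of the leading monomial and a
balancing row lacks at least two, and we rely on the same distinction.
Finally, absorbing the terms adjacent to a product $x_ix_j$ by shifting its
variables is the classical step in the proof of Dickson's theorem on
quadratic forms \cite[Ch.~15]{ms}.

\subsection{Our Contributions}
We replace the three lemmas by a single observation. Suppose that $f$ divides
no other generating monomial, so that each of the others lacks a variable of
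$f$. Now shift one variable of $f$ by $1$, or by an earlier variable not in
$f$. Any new term that this creates from one of the other monomials lacks
\emph{two} variables of $f$ or more. It therefore cannot affect the
coefficients that label the cosets, since these belong to monomials lacking
at most one.

The resulting proof expands no product of affine forms, treats both kinds of
one-variable descendants together, and quotes no result on automorphism
groups. It gives the whole of \cite[Theorem~5]{yfv} under weaker hypotheses,
along with an explicit formula for the action. We do not revisit the coset
recursion or the mixing factor bound of~\cite{yfv}, and we claim no
improvement in running time.

\subsection{Notations}
Throughout, $n=2^m$ and
\[
\cR_m=\mbF_2[x_0,\ldots,x_{m-1}]/(x_0^2-x_0,\ldots,x_{m-1}^2-x_{m-1}).
\]
We identify $p\in\cR_m$ with the vector of its $n$ values on $\mbF_2^m$, and
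write $\wt(p)$ for the Hamming weight of this vector. The square-free
monomials form a basis $\cM_m$ of $\cR_m$. For $g\in\cM_m$, the set
$\ind(g)\subseteq\{0,\ldots,m-1\}$ consists of the indices of its variables.
We also put
\[
x_{-1}\triangleq 1 .
\]
This symbol is a constant, and is never counted as a variable.

\section{Decreasing Monomial Codes and\\ Elementary Substitutions}
In this section, we recall the definitions from \cite{bdot} and \cite{yfv}
that enter the theorem.

\subsection{Decreasing Monomial Codes}
For $\cI\subseteq\cM_m$, the \emph{monomial code} $\mbC(\cI)$ is the linear
span of $\cI$. The monomials are the rows of the polar transformation matrix,
where $g$ has \emph{row index}
\[
\rowind{g}=n-1-\sum_{i\in\ind(g)}2^i .
\]
If $\cI\ne\cM_m$, the \emph{last frozen index} $\tau$ of the code is the
largest row index of a monomial outside $\cI$.

\begin{definition}
Let $h=x_{i_1}\cdots x_{i_d}$ with $i_1<\cdots<i_d$. We write
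$h\preccurlyeq g$ if $g$ has a divisor $x_{j_1}\cdots x_{j_d}$ with
$j_1<\cdots<j_d$ and $i_\ell\le j_\ell$ for all $\ell$. The set $\cI$ and the
code $\mbC(\cI)$ are \emph{decreasing} if $g\in\cI$ and $h\preccurlyeq g$
imply $h\in\cI$.
\end{definition}

For $s\in\ind(g)$ and $-1\le t<s$, the monomial $x_t(g/x_s)$ is obtained from
$g$ by deleting the index $s$ or lowering it to $t$. Hence a decreasing set
$\cI$ satisfies
\begin{equation}
g\in\cI \;\Longrightarrow\; x_t(g/x_s)\in\cI .
\label{eq:closed}
\end{equation}

\subsection{One-Variable Descendants and Their Substitutions}
\begin{definition}
The \emph{one-variable descendants} of $f\in\cM_m$ are the monomials
$h=x_t(f/x_s)$ with
\begin{equation}
s\in\ind(f),\qquad t\notin\ind(f),\qquad -1\le t<s .
\label{eq:pairs}
\end{equation}
For such $h$ we write $h\ovd f$.
\end{definition}

The choice $t=-1$ deletes a variable of $f$, and a choice $t\ge0$ exchanges
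it for an earlier one. The pair $(s,t)$ is determined by $h$.

\begin{definition}
The group $\LTA(m,2)_f$ consists of the substitutions that fix all variables
not in $f$ and, for each $s\in\ind(f)$, send
\begin{equation}
x_s\;\mapsto\;x_s+\sum_t a_{st}x_t ,
\label{eq:group}
\end{equation}
where $t$ ranges as in \eqref{eq:pairs} and the $a_{st}\in\mbF_2$ are
arbitrary.
\end{definition}

In the matrix notation $(A,\boldsymbol{b})$ of \cite{yfv}, the coefficient
$a_{s,-1}$ is $b_s$. Each of these substitutions permutes the points of
$\mbF_2^m$, so it acts on $\cR_m$ as a linear bijection that preserves
weights.

To a descendant $h=x_t(f/x_s)$ we attach the \emph{elementary substitution}
\[
\sigma_h:\; x_s\mapsto x_s+x_t ,
\]
which fixes all other variables. The $x_t$ in \eqref{eq:group} are fixed by
the entire group, so composing two substitutions adds their coefficients
$a_{st}$. Thus the $\sigma_h$ generate $\LTA(m,2)_f$.

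\section{Permuting the Cosets using\\ Elementary Substitutions}
In this section, we state the theorem, go through an example, and then give
the proof.

\subsection{The Main Theorem: An Action by Translations}
\begin{theorem}
\label{thm:main}
Let $\cI\subseteq\cM_m$ be decreasing, and let $f\in\cI$ divide no other
monomial in $\cI$. Let $\cS$ be any set of one-variable descendants of $f$,
and put $\cT=\cI\setminus(\{f\}\cup\cS)$ and
\[
\cX=\Big\{\,f+\sum_{h\in\cS}u_h h+\mbC(\cT)\;\Big|\;u_h\in\mbF_2\Big\}.
\]
Then
\begin{equation}
\sigma_h\cdot X=X+h
\quad\text{for all } X\in\cX \text{ and } h\ovd f .
\label{eq:translate}
\end{equation}
Moreover, $\LTA(m,2)_f$ acts transitively on $\cX$, and any two cosets in
$\cX$ have the same weight distribution.
\end{theorem}

The statement of \cite[Theorem~5]{yfv} is the last sentence of
Theorem~\ref{thm:main} in the special case where $f$ has the smallest row
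index in $\cI$ and
\[
\cS=\{h\in\cI \mid h\ovd f,\ \rowind{h}<\tau\}.
\]
That choice of $f$ meets our hypothesis, because a proper multiple of $f$ has
a smaller row index than $f$.

\begin{example}
\label{ex:32}
We take the $(32,24)$ code of \cite[Example~7]{yfv}. Here $\cI$ consists of
the monomials in $\cM_5$ of degree at most three, except $x_2x_3x_4$ and
$x_1x_3x_4$. We have $\tau=16$ and $f=x_0x_3x_4$. The four members of $\cS$
and their substitutions are
\[
\begin{array}{c|l}
h & \multicolumn{1}{c}{\sigma_h}\\ \hline
x_3x_4    & x_0\mapsto x_0+1\\
x_0x_2x_4 & x_3\mapsto x_3+x_2\\
x_0x_1x_4 & x_3\mapsto x_3+x_1\\
x_0x_4    & x_3\mapsto x_3+1
\end{array}
\]
The second substitution sends $p=f+x_3x_4+x_1x_2x_3$ to
\[
p+x_0x_2x_4+(x_2x_4+x_1x_2).
\]
The term $x_0x_2x_4$ comes from $f$. Each term in parentheses lacks at least
two of $x_0,x_3,x_4$ and lies in $\cT$. So exactly one of the four
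coefficients $u_h$ has changed.
\end{example}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
Fix a descendant $h=x_t(f/x_s)$, and let $g\in\cI$. If $x_s$ does not divide
$g$, then $\sigma_h$ fixes $g$. Otherwise
\[
\sigma_h\cdot g=g+g',\qquad\text{where } g'=x_t(g/x_s),
\]
and $g'\in\cI$ by \eqref{eq:closed}. If $g=f$, then $g'=h$. If $g\ne f$, then
$g$ lacks a variable of $f$, because $f$ does not divide $g$. Passing to $g'$
removes a further one, namely $x_s$, and restores none, since
$t\notin\ind(f)$. Thus $g'$ lacks at least two variables of $f$. The
monomials in $\{f\}\cup\cS$ lack at most one, so $g'\in\cT$.

Every word $p$ in a coset $X\in\cX$ is $f$ plus a sum of other monomials from
$\cI$. By linearity,
\[
\sigma_h\cdot p\;\in\;p+h+\mbC(\cT)=X+h .
\]
As $\sigma_h$ is injective and $|X|=|X+h|$, this gives \eqref{eq:translate}.

Since $h\in\cS\cup\cT$, the coset $X+h$ is again in $\cX$. Hence the
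generators $\sigma_h$, and with them all of $\LTA(m,2)_f$, permute $\cX$. Any
two cosets in $\cX$ differ by a sum of monomials $h\in\cS$. The product of
the corresponding $\sigma_h$ maps one onto the other, and it preserves
weights.
\end{IEEEproof}

We add two remarks on Theorem~\ref{thm:main}.
\begin{itemize}
\item Equation \eqref{eq:translate} determines the action of the whole group.
The substitution \eqref{eq:group} adds $a_{st}$ to $u_h$ for each
$h=x_t(f/x_s)$ in $\cS$. This agrees with the correspondence between
descendants and matrix entries found in \cite[Lemma~2]{yfv}.
\item The hypothesis on $f$ cannot be omitted. Take $\cI=\cM_2$, $f=x_1$, and
$\cS=\{x_0,1\}$, so that $\cT=\{x_0x_1\}$. The words of $x_1+\mbC(\cT)$ have
weights $2$ and $1$, whereas those of $x_1+1+\mbC(\cT)$ have weights $2$
and~$3$.
\end{itemize}

\section{Application to the Weight Distribution}
In this section, we recover the complexity reduction of \cite{yfv} and write
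it as one formula. For $Y\subseteq\cR_m$, let
$W(Y)=\sum_{p\in Y}z^{\wt(p)}$.

Let $\cI\ne\cM_m$ be a decreasing set with last frozen index $\tau$, and let
$V$ be the span of all monomials with row index larger than $\tau$. The
cosets of $V$ are the polar cosets processed by the algorithm of~\cite{yfv}.
Put $\cJ=\{g\in\cI\mid\rowind{g}<\tau\}$, and for $f\in\cJ$ define
\begin{align*}
\cS_f&=\{h\in\cJ\mid h\ovd f\},\\
\cN_f&=\{g\in\cJ\mid\rowind{g}>\rowind{f}\}\setminus\cS_f .
\end{align*}

\begin{corollary}
For every decreasing set $\cI\ne\cM_m$,
\begin{multline}
W(\mbC(\cI))=W(V)\\
+\sum_{f\in\cJ}2^{|\cS_f|}\sum_{p\in\mbC(\cN_f)}W(f+p+V).
\label{eq:wef}
\end{multline}
\end{corollary}
\begin{IEEEproof}
Group the codewords outside $V$ by their monomial $f\in\cJ$ of smallest row
index. Those belonging to $f$ form the set $f+\mbC(\cI_f\setminus\{f\})$,
where $\cI_f=\{g\in\cI\mid\rowind{g}\ge\rowind{f}\}$. Deleting or lowering
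indices increases the row index, so $\cI_f$ is decreasing and $f$ divides no
other member of it. By Theorem~\ref{thm:main}, applied to $\cI_f$ and
$\cS_f$, these codewords split into $2^{|\cS_f|}$ cosets, each with the
weight distribution of $f+\mbC(\cN_f)+V$. Splitting the latter into cosets of
$V$ gives \eqref{eq:wef}.
\end{IEEEproof}

It therefore suffices to process $1+\sum_{f\in\cJ}2^{|\cN_f|}$ of the
$2^{|\cJ|}$ polar cosets in the code. In Example~\ref{ex:32}, the nine sets
$\cN_f$ have sizes $4,3,2,2,1,1,0,0,0$. This gives $40$ cosets out of $512$,
as in \cite[Example~7]{yfv}.

\section{Conclusion}
In this note, we proved the transitivity theorem of Yao, Fazeli, and Vardy
directly from the definitions. When $f$ divides no other generating monomial
of a binary decreasing monomial code, each one-variable descendant $h$ of $f$
comes with a shift of one variable that translates the cosets in question by
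$h$. Both the existence of the group action and its transitivity follow from
this fact.

\end{document}
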